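\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{The optimal transport relaxation of sphere-valued total variation has a nearly logarithmic gap on pixel grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
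\maketitle

\begin{abstract}
Total variation problems for manifold-valued images are commonly convexified by replacing pixel values with probability measures and distances with optimal transport costs. In experiments this relaxation is almost tight. We show that it has no constant-factor guarantee on images. On the unweighted $n\times n$ pixel grid, with nonnegative data terms and values in a sphere of dimension at least two, the worst ratio between the true and the relaxed optimal value lies between $c\log n/\log\log n$ and $C\log n$. The same holds for every compact manifold of dimension at least two, whereas on the circle the ratio tends to $2$. For rounding schemes that preserve the data term the optimal loss has order exactly $\log n$. Enforcing joint marginals on windows of pixels gives a bounded gap only if the windows cover a fixed fraction of the image. In the spatially continuous setting we obtain a measure-valued image of finite total variation whose supports admit no selection of bounded variation.
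\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
Let $(\Omega,d)$ be a compact metric space of labels, for instance the sphere $\cS^m$ with its geodesic distance. Let $(\cV_n,\cE_n)$ be the grid with pixels $\cV_n=\{0,\dots,n-1\}^2$, $n\ge2$, in which horizontal and vertical neighbors are joined. Given continuous data terms $f_u:\Omega\to\bR$ and a weight $L>0$, total variation regularization asks for
\begin{equation}\label{eq:P}\tag{P}
P(f,L)=\min_{x\in\Omega^{\cV_n}}\ \sum_{u\in\cV_n}f_u(x_u)+L\sum_{(u,v)\in\cE_n}d(x_u,x_v).
\end{equation}
Its local marginal polytope relaxation is the convex problem
\begin{equation}\label{eq:R}\tag{R-P}
R(f,L)=\min_{\mu\in\cP(\Omega)^{\cV_n}}\ \sum_{u\in\cV_n}\langle\mu_u,f_u\rangle+L\sum_{(u,v)\in\cE_n}\OT(\mu_u,\mu_v),
\end{equation}
where $\OT$ is the optimal transport cost for $d$. Dirac measures show that $R\le P$.

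Kenis, Laude and Patrinos \cite{KLP} approximate \eqref{eq:R} on spheres by a hierarchy of polynomial dual problems, prove convergence to $R$, and report small duality gaps on images. What such a hierarchy can certify about \eqref{eq:P} depends on the distance between $R$ and $P$. They show that the two values agree on trees, and they give cycles on which $P/R$ approaches $2$. This leaves open the case for which the method is used. Is $P/R$ bounded on pixel grids, independently of the resolution?

There are reasons to expect a bound. The graph is planar, its edges all have the same weight, and the label space has small fixed dimension. We prove that nevertheless the worst ratio on $\cS^2$ is $(\log n)^{1-o(1)}$. Up to a factor $\log\log n$, sphere-valued images are as bad for the relaxation as arbitrary weighted graphs of the same size with arbitrary label metrics.

\subsection{Related work}
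\paragraph{Lifting methods} For labels in an interval the relaxation is tight \cite{PCBC,BLMMC}. Extensions to vectors and manifolds were developed in \cite{LSKC,LMMLC,VSCL,KLP}. Lellmann, Lenzen and Schn\"orr \cite{LLS} prove an a priori bound for the spatially continuous problem with finitely many labels. Their factor is twice the ratio of the largest to the smallest label distance, so it diverges when the labels fill a manifold. Our results show that in dimension two and higher no bound can be independent of the discretization.

\paragraph{Metric labeling} On general graphs and for finite $\Omega$, problem \eqref{eq:P} is the metric labeling problem of Kleinberg and Tardos \cite{KT}, and \eqref{eq:R} is the earthmover relaxation of Chekuri, Khanna, Naor and Zosin \cite{CKNZ}. Archer et al.\ \cite{AFHKTT} bound its gap by a constant times the logarithm of the number of vertices. Karloff, Khot, Mehta and Rabani \cite{KKMR} prove a lower bound that is logarithmic in the number of labels. Both the graph and the label metric are built for that purpose and are high-dimensional. We know of no earlier unbounded lower bound for pixel grids and a fixed manifold.

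\paragraph{Couplings and superposition} A rounding that preserves all data terms is a joint coupling of the measures $\mu_u$. Li and Anantharam \cite{LA} study such couplings in general. A good coupling of all measures on the plane would embed the planar transport distance into $L_1$, which Naor and Schechtman \cite{NS} showed to be impossible. The sharp logarithmic distortion is due to Gartland and Ostrovskii; see \cite{GORY}. These results do not restrict which pairs of measures are compared, so they do not produce images. They also do not apply to roundings that may change the marginals, as a lower bound on $P/R$ must. For one-dimensional domains, measure-valued curves of bounded variation are superpositions of ordinary ones \cite{ALS}. For two-dimensional domains, Lavenant \cite{Lav} showed that superposition fails for the Dirichlet energy. His obstruction is the complex square root, which does have selections of bounded variation.

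\subsection{Summary and contributions}
In Section~\ref{sec:gaps} we define two measures of the gap, a factor on the energy and a factor on the weight $L$. We recall the known logarithmic upper bound and determine the limit of both for one-dimensional label spaces.

In Section~\ref{sec:main} we prove the main result, Theorem~\ref{thm:main}. The energy gap on the $n\times n$ grid is at least $c\log n/\log\log n$ as soon as $\Omega$ has dimension two. The data terms are distances to finite sets, and on spheres they may be replaced by polynomials.

In Section~\ref{sec:hole} we show that the factor on $L$ has order exactly $\log n$ (Theorem~\ref{thm:hole}).

In Section~\ref{sec:ext} we treat relaxations with joint marginals on $w\times w$ windows, whose gap is $(\log(n/w))^{1-o(1)}$ (Theorem~\ref{thm:windows}), and the spatially continuous relaxation (Theorem~\ref{thm:continuum}).

\subsection{Notation}
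We write $\cP(\Omega)$ for the Borel probability measures on $\Omega$, and $\langle\mu,f\rangle=\int f\,d\mu$. The cost $\OT(\mu,\nu)$ is the minimum of $\bE\,d(x,y)$ over couplings $x\sim\mu$, $y\sim\nu$. The plane always carries the norm $\|y\|=|y_1|+|y_2|$, and $e_1,e_2$ are its unit vectors. Logarithms are natural.

Pixels are written $u=(u_1,u_2)\in\bZ^2$. For finite $A\subset\bZ^2$, let $\cE(A)$ be the set of edges of $\bZ^2$ with both endpoints in $A$, and $\partial A$ the set of those with exactly one. For an image $x$ and a \emph{field} of probability measures $\mu=(\mu_u)$ we put
\[
\TV(x;A)=\sum_{(u,v)\in\cE(A)}d(x_u,x_v),\qquad
\TV(\mu;A)=\sum_{(u,v)\in\cE(A)}\OT(\mu_u,\mu_v),
\]
and we omit $A$ when it is the whole grid. A \emph{selection} of $\mu$ on $A$ is an image with $x_u\in\supp\mu_u$ for all $u\in A$.

Given an integer $h\ge1$, a \emph{stripe} is a set of pixels on which $\lfloor u_2/h\rfloor$ takes a given value, and $\tau(u)\in\{0,1\}$ is the parity of that value. The \emph{$h$-square} at $u$ is the cycle of $4h$ edges that bounds $u+[0,h]^2$. Its two horizontal sides lie in stripes of opposite parity. Every edge of $\bZ^2$ lies on exactly $2h$ of the $h$-squares.

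\section{Relaxation gaps and rounding}\label{sec:gaps}

\subsection{Energy gap vs.\ regularization gap}
\begin{definition}[gaps]
The \emph{energy gap} $\Gamma_n(\Omega)$ is the least $\gamma\ge1$ such that
\[
P(f,L)\le\gamma R(f,L)\qquad\text{for all continuous } f\ge0 \text{ and all } L>0.
\]
The \emph{regularization gap} $\Lambda_n(\Omega)$ is the least $\gamma\ge1$ such that
\[
P(f,L/\gamma)\le R(f,L)\qquad\text{for all continuous } f \text{ and all } L>0.
\]
\end{definition}
The first is the usual integrality gap. The inequality defining the second is unaffected by constants added to the data terms. Neither gap changes when $d$ is rescaled. Since $P(f,L)\le\gamma P(f,L/\gamma)$ for $f\ge0$, we have $\Gamma_n\le\Lambda_n$.

Suppose that every field $\mu$ can be rounded to a random image $x$ with
\begin{equation}\label{eq:rounding}
x_u\sim\mu_u\quad\text{for all }u,\qquad \bE\TV(x)\le\gamma\TV(\mu).
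\end{equation}
Taking the expected energy of $x$ shows that $\Lambda_n\le\gamma$. Such a rounding is provided by the following known result.

\begin{theorem}[Li and Anantharam \cite{LA}; cf.\ \cite{AFHKTT}]\label{thm:known}
For any $k\ge2$ and $\mu_1,\dots,\mu_k\in\cP(\Omega)$ there are random points $x_i\sim\mu_i$ on a common probability space such that $\bE\,d(x_i,x_j)\le23.1\,(\log k)\OT(\mu_i,\mu_j)$ for all $i,j$.
\end{theorem}
With $k=n^2$ this gives
\begin{equation}\label{eq:upper}
\Gamma_n(\Omega)\le\Lambda_n(\Omega)\le47\log n .
\end{equation}

\subsection{Selections}
To bound $\Gamma_n$ from below it suffices to find a field of small total variation all of whose selections have large total variation.

\begin{lemma}\label{lem:lists}
Let $\mu$ be a field of finitely supported measures on $\Omega$, and let $f_u=\dist(\cdot,\supp\mu_u)$. Then
\[
4R(f,\tfrac14)\le\TV(\mu),\qquad
4P(f,\tfrac14)=\min\{\TV(x): x\text{ is a selection of }\mu\}.
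\]
\end{lemma}
\begin{proof}
The inequality holds because $\langle\mu_u,f_u\rangle=0$. For the equality, move $x_u$ to a nearest point of $\supp\mu_u$. The data term drops by $f_u(x_u)$, and each of the at most four incident edges becomes longer by at most $f_u(x_u)$. Hence the energy does not increase. Doing this at every pixel produces a selection.
\end{proof}

\subsection{One-dimensional label spaces}
If $\Omega$ is an interval, evaluating the quantile functions of all $\mu_u$ at one uniformly random level gives \eqref{eq:rounding} with $\gamma=1$. On the circle, the factor $2$ of \cite[Example~A.1]{KLP} is the worst possible, and it is also approached on full grids.

\begin{theorem}\label{thm:circle}
We have $\Gamma_n(\cS^1)\le\Lambda_n(\cS^1)\le2$ for all $n$, and $\Gamma_n(\cS^1)\to2$ as $n\to\infty$.
\end{theorem}
The proof is given in Appendix~\ref{app:circle}.

\section{Lower bound for the energy gap}\label{sec:main}

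\subsection{Label spaces of dimension at least two}
\begin{definition}
The space $\Omega$ \emph{contains a square with distortion $\kappa$} if there are $\alpha>0$ and $\iota:[-1,1]^2\to\Omega$ such that
\begin{equation}\label{eq:chart}
\alpha\|y-y'\|\le d(\iota(y),\iota(y'))\le\kappa\alpha\|y-y'\|\qquad\text{for all }y,y'.
\end{equation}
\end{definition}
After changing $\alpha$, the domain of $\iota$ may be taken to be any closed square. Every compact Riemannian manifold of dimension at least two contains a square, by means of a chart. For $\cS^m$ with $m\ge2$ we can take $\kappa=2$. Indeed, lift $y/2$ vertically to the upper hemisphere of $\cS^2\subset\cS^m$. On $[-\frac12,\frac12]^2$ this lift stretches Euclidean distances by a factor between $1$ and $\sqrt2$, and passing to $\|\cdot\|$ costs another factor $\sqrt2$.

\begin{theorem}\label{thm:main}
Let $\Omega$ contain a square with distortion $\kappa$. Let $J\ge1$ be an integer and $n\ge48\,(3072J^3)^J$. Then there are finite sets $K_u\subset\Omega$ such that the data terms $f_u=\dist(\cdot,K_u)$ satisfy $P(f,\frac14)>0$ and
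\[
P(f,\tfrac14)\ge\frac{J}{12\kappa}\,R(f,\tfrac14).
\]
Consequently, as $n\to\infty$,
\[
\Big(\frac1{36\kappa}-o(1)\Big)\frac{\log n}{\log\log n}\le\Gamma_n(\Omega)\le47\log n .
\]
\end{theorem}

The construction takes place in the plane. Think of $u_1$ as time and start with one particle that moves to the right at unit speed. Replace it by the links of a long caterpillar track. The track has two lanes, one at rest and one moving at speed two. Half of the mass moves twice as fast, so the transport cost hardly changes. We then exchange the roles of the lanes in alternate stripes of the image. This is also cheap for the measures, because the links are closely spaced and both lanes look almost the same.

A selection does worse. The lanes are far apart, so it has to stay on one of them. It is then carried forward in every other stripe and left behind in the remaining ones, and it must jump to make up the difference. These jumps cost a constant per pixel. Finally we replace every moving link by a smaller track, and repeat. After $k$ repetitions the selection meets the next track on a fraction $2^{-k}$ of the image, at speed $2^k$. Thus each level adds the same constant.

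Doubling a quantity on half of the space and cancelling it on the rest is a standard device for $L^1$-bounded martingales, and related constructions disprove $L^1$ estimates for gradients \cite{CFM}. The purpose of the tracks is to keep a selection from escaping to the half that rests. The following proposition records what the induction preserves.

\begin{proposition}\label{prop:tracks}
Fix an integer $J\ge1$ and put $r_j=(3072J^3)^j$. For $j=0,\dots,J$ there is a field $(\mu^j_u)_{u\in\bZ^2}$ of finitely supported probability measures on $\bR^2$ with the following properties.
\begin{enumerate}
\item[\rm(i)] Every $z\in\supp\mu^j_u$ satisfies $\|z-u_1e_1\|\le r_j$.
\item[\rm(ii)] For all $u\in\bZ^2$, $i\in\bZ$ and $n\ge2$,
\[
\OT(\mu^j_u,\mu^j_{u+e_1})\le1+\frac jJ,\qquad
\sum_{k=0}^{n-2}\OT(\mu^j_{(i,k)},\mu^j_{(i,k+1)})\le\frac{jn}J .
\]
\item[\rm(iii)] For every finite $A\subset\bZ^2$ and every selection $x$ of $\mu^j$ on $A$,
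\[
\TV(x;A)\ge\frac j3\,|A|-r_j|\partial A| .
\]
\end{enumerate}
\end{proposition}

\subsection{Construction and transport cost}
The field $\mu^0_u=\delta_{u_1e_1}$ has all three properties. Suppose that $j<J$ and that $\mu^j$ has been constructed. Put $r=r_j$ and
\begin{equation}\label{eq:parameters}
s=24r,\qquad h=4Js,\qquad D=8Jh,\qquad \ell=2JD .
\end{equation}
These integers are the spacing of the links, the height of the stripes, the distance between the lanes and the length of the track. Note that $r_{j+1}=2\ell$.

We call the lane $\sigma\in\{0,1\}$ \emph{fast} at the pixel $u$ if $\sigma=\tau(u)$, and \emph{resting} otherwise. For $t\in\{0,\dots,\ell-1\}$ and $z\in\supp\mu^j_u$ define
\begin{equation}\label{eq:X}
X_u(\sigma,t,z)=
\begin{cases}
\big(s\lfloor(t+u_1)/s\rfloor,\ \sigma D\big)&\text{if $\sigma$ is resting at $u$},\\[2pt]
\big(s\lfloor(t-u_1)/s\rfloor,\ \sigma D\big)+2z&\text{if $\sigma$ is fast at $u$}.
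\end{cases}
\end{equation}
Let $\mu^{j+1}_u$ be the law of $X_u(\sigma,t,z)$, where $\sigma$ and $t$ are uniform, $z\sim\mu^j_u$, and the three are independent. By (i) for $\mu^j$, in both cases
\begin{equation}\label{eq:nominal}
\|X_u(\sigma,t,z)-(t+u_1,\sigma D)\|\le s+2r\le2s .
\end{equation}

\begin{lemma}\label{lem:transport}
The field $\mu^{j+1}$ satisfies {\rm(i)} and {\rm(ii)}.
\end{lemma}
\begin{proof}
By \eqref{eq:nominal}, the support of $\mu^{j+1}_u$ is within $\ell+D+2s\le2\ell$ of $u_1e_1$. This is (i).

Let $v=u+e_1$, so that the same lane is fast at $u$ and $v$. Let $(z,z')$ be an optimal coupling of $\mu^j_u$ and $\mu^j_v$, independent of $(\sigma,t)$. Define $(\sigma',t')$ by advancing the track one step:
\begin{align*}
(\text{resting},t)&\mapsto(\text{resting},t-1)\quad(t\ge1),&
(\text{resting},0)&\mapsto(\text{fast},0),\\
(\text{fast},t)&\mapsto(\text{fast},t+1)\quad(t\le\ell-2),&
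(\text{fast},\ell-1)&\mapsto(\text{resting},\ell-1).
\end{align*}
This map is a bijection, so $X_v(\sigma',t',z')$ has law $\mu^{j+1}_v$. A point that stays on the resting lane does not move. A point that stays on the fast lane moves by $2\|z-z'\|$, and this case has probability at most $\frac12$. The two changes of lane have total probability $1/\ell$, and by \eqref{eq:nominal} each costs at most $D+1+4s\le2D$. Hence
\[
\OT(\mu^{j+1}_u,\mu^{j+1}_v)\le\OT(\mu^j_u,\mu^j_v)+\frac{2D}{\ell}\le1+\frac{j+1}J .
\]

Now let $v=u+e_2$. Use the same $(\sigma,t)$ at both pixels and couple $z,z'$ optimally. If $u$ and $v$ lie in one stripe, the expected distance is $\frac12\cdot2\OT(\mu^j_u,\mu^j_v)$. Otherwise it is at most $4s$ by \eqref{eq:nominal}. The second case occurs for at most $n/h$ terms of the sum in (ii). That sum therefore grows by at most $4sn/h=n/J$.
\end{proof}

\subsection{Cost of selections}
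We first treat selections that stay on one lane. The set $B$ below is arbitrary, which will allow us to split a general selection according to its lane.

\begin{lemma}\label{lem:lane}
Fix $\sigma\in\{0,1\}$ and a finite set $B\subset\bZ^2$. Suppose that $x_u=X_u(\sigma,t_u,z_u)$ with $z_u\in\supp\mu^j_u$ for all $u\in B$. Then
\[
\TV(x;B)\ge\frac{j+1}3\,|B|-\frac D4\,|\partial B| .
\]
\end{lemma}
\begin{proof}
Let $B'$ be the set of pixels of $B$ at which $\sigma$ is fast. By \eqref{eq:X} there are numbers $a_u\in s\bZ$ with
\[
x_u=(a_u,\sigma D)+2z_u\quad(u\in B'),\qquad x_u=(a_u,\sigma D)\quad(u\in B\setminus B').
\]
Put $p_u=a_u+2u_1$ on $B'$ and $p_u=a_u$ on $B\setminus B'$. Then $x_u$ is within $2r$ of $(p_u,\sigma D)$ on $B'$, and equal to it elsewhere. Call an edge of $\cE(B)$ \emph{crossing} if its endpoints lie in different stripes, and let $q$ be the number of crossing edges. Define the \emph{jump} on $e=(u,v)\in\cE(B)$ by
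\[
\beta_e=|p_u-p_v|\ \text{ if $e$ is crossing},\qquad \beta_e=|a_u-a_v|\ \text{ otherwise}.
\]

\emph{Step 1: the jumps and the finer level are paid for separately.} We claim that
\begin{equation}\label{eq:split}
\|x_u-x_v\|\ge2\|z_u-z_v\|+\tfrac12\beta_e\qquad\text{for }e=(u,v)\in\cE(B').
\end{equation}
If $\beta_e=0$ this is an equality. Otherwise $\beta_e\ge s=24r$, while $2\|z_u-z_v\|\le2(2r+1)\le6r$ by (i). Thus $\|x_u-x_v\|\ge\beta_e-6r\ge6r+\frac12\beta_e$, which proves \eqref{eq:split}.

An edge inside a resting stripe has length $\beta_e$, and a crossing edge has length at least $\beta_e-2r$. Moreover $z$ is a selection of $\mu^j$ on $B'$, and $|\partial B'|\le|\partial B|+q$. Summing over $\cE(B)$ and applying (iii) to $z$ gives
\begin{equation}\label{eq:step1}
\TV(x;B)\ge\frac{2j}3|B'|-2r|\partial B|-4rq+\frac12\sum_{e\in\cE(B)}\beta_e .
\end{equation}

\emph{Step 2: about half of $B$ is fast.} Split $B$ into maximal vertical runs of consecutive pixels. Each run ends in two edges of $\partial B$, so there are at most $|\partial B|/2$ runs. A run of $k$ pixels contains at least $(k-h)/2$ pixels of $B'$ and at most $k/h+1$ crossing edges. Hence
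\begin{equation}\label{eq:step2}
2|B'|\ge|B|-\frac h2|\partial B|,\qquad q\le\frac{|B|}h+\frac12|\partial B| .
\end{equation}

\emph{Step 3: jumps cannot be avoided.} Consider an $h$-square all of whose edges lie in $\cE(B)$. Exactly one of its horizontal sides lies in $B'$. On each of the $h$ edges $(u,v)$ of that side, oriented from left to right, $p_v-p_u=2+(a_v-a_u)$. On every other edge $|p_v-p_u|=\beta_e$. The increments of $p$ around the square add up to zero, so its jumps add up to at least $2h$.

If $u\in B$ and the $h$-square at $u$ is not contained in $\cE(B)$, then it contains an edge of $\partial B$. This happens for at most $2h|\partial B|$ pixels $u$. We sum over the remaining $u\in B$ and use that each edge is counted at most $2h$ times. This yields
\begin{equation}\label{eq:step3}
\sum_{e\in\cE(B)}\beta_e\ge|B|-2h|\partial B| .
\end{equation}

Inserting \eqref{eq:step2} and \eqref{eq:step3} into \eqref{eq:step1}, we obtain
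\[
\TV(x;B)\ge\Big(\frac j3+\frac12-\frac{4r}h\Big)|B|-\Big(\frac{jh}6+4r+h\Big)|\partial B| .
\]
By \eqref{eq:parameters} we have $4r\le h/24$. So the first bracket is at least $(j+1)/3$, and the second is at most $2Jh=D/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tracks}]
By Lemma~\ref{lem:transport} it remains to prove (iii) for $\mu^{j+1}$. Let $x$ be a selection on $A$. Write $x_u=X_u(\sigma_u,t_u,z_u)$ and put $A_\sigma=\{u\in A:\sigma_u=\sigma\}$. Let $k$ be the number of edges between $A_0$ and $A_1$. By \eqref{eq:nominal} each of them has length at least $D-4s\ge D/2$. Also $|\partial A_0|+|\partial A_1|=|\partial A|+2k$. Lemma~\ref{lem:lane}, applied to $A_0$ and $A_1$, gives
\[
\TV(x;A)\ge\frac{j+1}3|A|-\frac D4\big(|\partial A|+2k\big)+\frac D2k
=\frac{j+1}3|A|-\frac D4|\partial A| .
\]
Since $D/4\le r_{j+1}$, the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
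We have $n\ge48r_J$ and $|\partial\cV_n|=4n$. By (ii) and (iii), the field $\mu^J$ and each of its selections $x$ on $\cV_n$ satisfy
\begin{equation}\label{eq:final}
\TV(\mu^J;\cV_n)\le3n^2,\qquad \TV(x;\cV_n)\ge\frac J3n^2-4r_Jn\ge\frac J4n^2 .
\end{equation}
Choose $\iota$ as in \eqref{eq:chart} on a square that contains $\supp\mu^J_u$ for all $u\in\cV_n$, and put $K_u=\iota(\supp\mu^J_u)$. Lemma~\ref{lem:lists}, applied to the images of the measures $\mu^J_u$ under $\iota$, gives
\[
4R(f,\tfrac14)\le3\kappa\alpha n^2,\qquad 4P(f,\tfrac14)\ge\alpha Jn^2/4 .
\]
This proves the first claim. The largest admissible $J$ is $(\frac13-o(1))\log n/\log\log n$, and the upper bound is \eqref{eq:upper}.
\end{proof}

\begin{remark}[polynomial hierarchies]
Both $P$ and $R$ depend continuously on $f$ in the uniform norm. On $\cS^m$ we may therefore replace the $f_u$ by nonnegative polynomials without changing $\Gamma_n$. Every level of the hierarchy in \cite{KLP} returns a value of at most $R$, and every rounded image has energy at least $P$. On these instances the relative duality gap of \cite[Section~5.1]{KLP} is thus $1-O(\log\log n/\log n)$, for every degree of the multipliers and every rounding scheme.
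\end{remark}

\section{Lower bound for the regularization gap}\label{sec:hole}
For the second gap the upper bound \eqref{eq:upper} has the right order. In particular, the best factor in \eqref{eq:rounding} has order $\log n$.

\begin{theorem}\label{thm:hole}
Let $\Omega$ contain a square with distortion $\kappa$, and let $n\ge4$. Then
\[
\frac{\log(n/4)}{32\kappa}\le\Lambda_n(\Omega)\le47\log n .
\]
\end{theorem}

Here we regard pixels also as labels in the plane. The data term at $u$ repels the label from $u$:
\[
g_u(y)=\frac1{n^2}\sum_{v\in\cV_n}\log(1+\|y-v\|)-\log(1+\|y-u\|),\qquad y\in\bR^2 .
\]
The first term ensures that $\sum_ug_u(y)=0$, so constant images have energy zero. A field can gain from the singularity by leaving a hole at $u$. The next lemma, which rests on a discrete form of Hardy's inequality, shows that the gain of an image is controlled by its total variation.

\begin{lemma}\label{lem:hardy}
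Every $y:\cV_n\to\bR^2$ satisfies $\sum_ug_u(y_u)\ge-8\TV(y)$.
\end{lemma}
\begin{proof}
We use two elementary facts. First, for $b\in\bR^2$ and finite $A\subset\bZ^2$,
\begin{equation}\label{eq:count}
\sum_{u\in A}\frac1{1+\|u-b\|}\le\sum_{i=1}^{|A|}\frac2{\sqrt i}\le4\sqrt{|A|},
\end{equation}
because at most $4(1+t)^2$ lattice points lie within distance $t$ of $b$.

Second, if $A\subset\cV_n$ and $|A|\le n^2/2$, then at least $\sqrt{|A|}$ edges join $A$ to $\cV_n\setminus A$. If $A$ contains no full row or column, then every row and column that meets $A$ contains such an edge, and there are at least $2\sqrt{|A|}$ of these lines. The same argument applies to the complement. In the remaining case both sets contain a full line. These lines are parallel, and each of the $n$ perpendicular lines contains such an edge.

Now let $b$ be a coordinatewise median of the points $y_u$. The inequality $\log(1+a)-\log(1+a')\le|a-a'|/(1+a')$ for $a,a'\ge0$, together with \eqref{eq:count} for the set $\cV_n$ and the center $y_u$, gives
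\[
g_u(b)-g_u(y_u)\le\omega_u\|y_u-b\|,\qquad\text{where}\quad\omega_u=\frac1{1+\|u-b\|}+\frac4n .
\]
By \eqref{eq:count}, $\sum_{u\in A}\omega_u\le8\sqrt{|A|}$ for all $A\subset\cV_n$. Fix a coordinate $i$. The level sets $\{u:y_{u,i}>t\}$ for $t>b_i$ and $\{u:y_{u,i}<t\}$ for $t<b_i$ have at most $n^2/2$ elements. Applying the second fact to them and integrating over $t$ yields
\[
\sum_u\omega_u|y_{u,i}-b_i|\le8\sum_{(u,v)\in\cE_n}|y_{u,i}-y_{v,i}| .
\]
The claim follows by summing over $i$ and using $\sum_ug_u(b)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hole}]
Choose $\iota$ on $[0,n]^2$ and rescale $d$ so that $\alpha=1$ in \eqref{eq:chart}. Both coordinates of $\iota^{-1}$ are $1$-Lipschitz, and they extend to $1$-Lipschitz functions on $\Omega$. This gives a $2$-Lipschitz map $\phi:\Omega\to\bR^2$ with $\phi(\iota(y))=y$. Put $f_u=g_u\circ\phi$. By Lemma~\ref{lem:hardy}, $P(f,16)=0$.

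Let $\mu_u$ be the uniform measure on $\iota(\cV_n\setminus\{u\})$. Neighboring measures differ in the position of one atom of mass $1/(n^2-1)$, so $\TV(\mu)\le2\kappa$. Jensen's inequality and \eqref{eq:count} give $g_u(u)\ge\log(n/4)$. Since $\sum_ug_u(v)=0$ for each $v$,
\[
\sum_u\langle\mu_u,f_u\rangle=-\frac1{n^2-1}\sum_ug_u(u)\le-\log(n/4).
\]
The definition of $\Lambda_n$ now gives $0=P(f,16)\le R(f,16\Lambda_n)\le32\kappa\Lambda_n-\log(n/4)$.
\end{proof}

\section{Higher-order and spatially continuous relaxations}\label{sec:ext}

\subsection{Marginals on windows}
A common way to tighten \eqref{eq:R} is to add joint marginals on clusters of pixels \cite{WJ,SMGJW}. For $2\le w\le n$, assign a measure $\nu_W\in\cP(\Omega^W)$ to every $w\times w$ window $W\subset\cV_n$, and require any two of them to have the same marginal on their common pixels. Each term of \eqref{eq:P} then has a well-defined expectation. Let $R_w(f,L)$ be the minimum of their sum, so that
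\[
R\le R_2\le\dots\le R_n=P .
\]
Any relaxation that only matches moments or marginals of clusters lying inside such windows has value at most $R_w$. Define $\Gamma_{n,w}$ like $\Gamma_n$, with $R_w$ in place of $R$.

\begin{theorem}\label{thm:windows}
Let $\Omega$ contain a square with distortion $\kappa$. There are absolute constants $c,C>0$ such that, whenever $n/w\ge C$,
\[
\frac c\kappa\,\frac{\log(n/w)}{\log\log(n/w)}\le\Gamma_{n,w}(\Omega)\le C\log(n/w).
\]
\end{theorem}
The proof is given in Appendix~\ref{app:windows}. For fixed $\varepsilon>0$, even windows of side $n^{1-\varepsilon}$ leave a gap of $(\log n)^{1-o(1)}$.

\subsection{Continuous image domains}
Let $Q=(0,1)^2$ and $\Omega=\cS^m$. The lifted total variation of a weakly measurable field $(\mu_\xi)_{\xi\in Q}$ is
\begin{equation}\label{eq:lifted}
\sup_p\int_Q\langle\mu_\xi,\Div_\xi p(\xi,\cdot)\rangle\,d\xi .
\end{equation}
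Here $p:Q\times\cS^m\to\bR^2$ ranges over the smooth compactly supported maps for which both components of $p(\xi,\cdot)$ are $1$-Lipschitz. The functionals of \cite{LSKC,VSCL} use other matrix norms, which changes \eqref{eq:lifted} by a bounded factor.

\begin{theorem}\label{thm:continuum}
Let $m\ge2$. There is a field $(\mu_\xi)_{\xi\in Q}$ of finitely supported probability measures on $\cS^m$ for which \eqref{eq:lifted} is finite, but no map $x\in BV(Q;\bR^{m+1})$ satisfies $x(\xi)\in\supp\mu_\xi$ for almost every $\xi$.
\end{theorem}
The proof is given in Appendix~\ref{app:continuum}. Under the constraints $x(\xi)\in\supp\mu_\xi$, the relaxed problem therefore has a finite value while the original problem has value $+\infty$.

\section{Conclusion}
The worst-case quality of the optimal transport relaxation on images is determined by the dimension and shape of the label manifold. The energy gap is $1$ on an interval, tends to $2$ on a circle, and is $(\log n)^{1-o(1)}$ in every higher dimension. Neither multipliers of higher degree nor marginals on small windows remove it.

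We have not decided whether the factor $\log\log n$ in Theorem~\ref{thm:main} is necessary. Our bounds are asymptotic, and the data terms in that theorem have many local minima. They do not conflict with the small gaps observed in \cite{KLP}. They show that a guarantee independent of the resolution has to restrict the data terms, since the grid and the low dimension of the labels do not suffice.

\appendix

\section{Proof of Theorem~\ref{thm:circle}}\label{app:circle}
\begin{proof}
The upper bound is known (cf.\ \cite{LA}), and we recall the argument. Cut the circle at a uniformly random point $c$ and apply the quantile rounding on the resulting interval. For an edge $(u,v)$, transport $\mu_u$ optimally to $\mu_v$ along shortest arcs, and let $g(\theta)$ be the signed mass passing through $\theta$. Then $\int|g|\le\OT(\mu_u,\mu_v)$. The two distribution functions started at $c$ differ by $g(\theta)-g(c)$. Given $c$, the expected length of the edge is thus at most $\int|g(\theta)-g(c)|\,d\theta$. The mean of this over $c$ is at most $2\int|g|$, so \eqref{eq:rounding} holds with $\gamma=2$.

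For the lower bound fix an integer $s\ge2$, put $h=s^2$, and rescale the circle to $\bR/4h\bZ$. Let $\mu_u$ be uniform on the points $(-1)^{\tau(u)}u_1+s\bZ$. Horizontal edges cost at most $1$. Vertical edges cost nothing inside a stripe and at most $s$ between stripes. Hence $\TV(\mu)\le(1+1/s)n^2$.

Let $x$ be a selection and consider an $h$-square in the grid. Represent each increment of $x$ along it by a real number of least modulus. For one of the two orientations, all $2h$ horizontal increments are congruent to $1$ modulo $s$. The sum of all increments lies in $4h\bZ$. If it is not zero, the variation of $x$ along the square is at least $4h$. If it is zero, the positive and the negative increments have the same total size. With $k$ negative horizontal increments, the variation is then at least
\[
2\max\{2h-k,\ (s-1)k\}\ge4h(1-1/s).
\]
For $n>h$ there are $(n-h)^2$ such squares, and each edge lies on at most $2h$ of them. So $\TV(x)\ge2(1-1/s)(n-h)^2$. Lemma~\ref{lem:lists} gives $\liminf_n\Gamma_n\ge2(s-1)/(s+1)$, and we let $s\to\infty$.
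\end{proof}

\section{Proof of Theorem~\ref{thm:windows}}\label{app:windows}
\begin{proof}
\emph{Lower bound.} Let $J$ be the largest integer for which $N=48r_J$ satisfies $N^2\le n/w$. It suffices to show that $\Gamma_{n,w}\ge J/(140\kappa)$. Put $t=\lfloor n/N\rfloor\ge wN$. Divide each side of the grid into $N$ intervals of length $t$ or $t+1$. This gives blocks indexed by $u\in\cV_N$, and we assign $\mu^J_u$ to every pixel of block $u$. As before we compute in the plane, and transfer the result to $\Omega$ by $\iota$ and the data terms of Lemma~\ref{lem:lists}.

Let $x$ be a selection. For each offset in $\{0,\dots,t-1\}^2$, the pixels at that offset in all blocks form a selection of $\mu^J$ on $\cV_N$. By \eqref{eq:final} its total variation is at least $JN^2/4$. We bound each of its differences by the variation of $x$ along the connecting row or column. Every edge of $\cE_n$ is used by at most $t$ of the $t^2$ offsets, so
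\[
\TV(x)\ge tJN^2/4 .
\]

To define the window measures, split each block into its four $w\times w$ \emph{corners} and the remaining \emph{body}. A window that meets more than two blocks lies within corners. Thus a window meets at most two bodies, and these belong to adjacent blocks. On a window, let the random image be constant on each corner and each body, with law $\mu^J_u$ in block $u$. Two bodies are coupled by an optimal transport plan, fixed once for each pair of adjacent blocks. Each corner is independent of everything else. The law of the image on a subset of a window depends only on that subset, so these measures are consistent.

By \eqref{eq:final}, the edges between bodies cost at most $3tN^2$ in total. At most $16wN^2$ edges leave a corner. By Proposition~\ref{prop:tracks}(i), each costs at most $N+2r_J\le2N$. The total is at most $3tN^2+32wN^3\le35tN^2$. The ratio of the two bounds is $J/140$, and $\iota$ loses at most a factor $\kappa$.

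\emph{Upper bound.} Take a consistent family of window measures. Let $\mu_u$ be its pixel marginals and $c_e$ its expected edge lengths. Put $k=\lceil n/w\rceil$ and divide each side of the grid into $k$ intervals whose lengths differ by at most one. Each resulting tile $T$ lies in a window, so it has a joint law $\nu_T$. Its side lengths differ by a factor of at most two. Let $\rho_T$ be the shortest path distance in $T$ for the lengths $c_e$.

We claim that each tile has a pixel $z_T$ with
\begin{equation}\label{eq:center}
\sum_{(u,v)\in\cE_n:\ u\in T,\ v\notin T}\rho_T(u,z_T)\le6\sum_{e\in\cE(T)}c_e .
\end{equation}
Choose $z_T$ uniformly at random. From each pixel on the left side of $T$, go horizontally to the column of $z_T$ and then vertically to $z_T$. These paths use each horizontal edge at most once, and each vertical edge at most twice in expectation. The other three sides are symmetric. So \eqref{eq:center} holds in expectation, and hence for some $z_T$.

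Couple the labels $x_{z_T}\sim\mu_{z_T}$ by Theorem~\ref{thm:known}, with factor $\gamma=47\log k$. Extend them to each tile by the conditional law, so that $x|_T\sim\nu_T$. This preserves the expected data terms and the expected lengths of edges inside tiles. For an edge $e=(u,v)$ with $u\in T$ and $v\in T'\ne T$, put $b_e=\rho_T(u,z_T)+c_e+\rho_{T'}(v,z_{T'})$. The triangle inequality gives $\OT(\mu_{z_T},\mu_{z_{T'}})\le b_e$, and then $\bE\,d(x_u,x_v)\le(1+\gamma)b_e$. By \eqref{eq:center}, $\bE\TV(x)\le7(1+\gamma)\sum_ec_e$. Therefore $\Gamma_{n,w}\le7(1+47\log k)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:continuum}}\label{app:continuum}
\begin{proof}
Let $\iota:[-2,2]^2\to\cS^m$ be the vertical lift of $y/4$ to a hemisphere of $\cS^2\subset\cS^m$. It is $1$-Lipschitz, and its inverse is the restriction of a linear map. Put $b(\xi)=\iota(\xi_1e_1)$. Outside the disjoint squares $Q_k=(2^{-k},2^{1-k})^2$, $k\ge1$, let $\mu_\xi=\delta_{b(\xi)}$.

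On $Q_k$ take $J=4^k$, with the field $\mu^J$ and the radius $r_J$ of Proposition~\ref{prop:tracks}. Let $n=48r_J$ and divide $Q_k$ into $n\times n$ pixels of side $\eta=2^{-k}/n$. For $\xi$ in pixel $u$, let $\mu_\xi$ be the image of $\mu^J_u$ under $z\mapsto\iota(2^{-k}e_1+\eta z)$. For $z\in\supp\mu^J_u$ we have
\begin{equation}\label{eq:near}
\|2^{-k}e_1+\eta z-\xi_1e_1\|\le\eta(r_J+1)\le2^{-k},
\end{equation}
so the argument of $\iota$ lies in its domain.

Let $p$ be admissible in \eqref{eq:lifted}. By the chain rule, $(\Div_\xi p)(\xi,b(\xi))$ differs from the divergence of $\xi\mapsto p(\xi,b(\xi))$ by at most $1$. The field $\delta_b$ on all of $Q$ therefore contributes at most $1$. It remains to bound the corrections
\[
\int_{Q_k}\langle\mu_\xi-\delta_{b(\xi)},\Div_\xi p(\xi,\cdot)\rangle\,d\xi .
\]
Apply the divergence theorem on each pixel. By \eqref{eq:final}, the interior pixel sides contribute at most $\eta^2\cdot3n^2=3\cdot4^{-k}$. By \eqref{eq:near}, the boundary of $Q_k$ contributes at most $4\cdot4^{-k}$. The chain rule term contributes at most $4^{-k}$. These bounds are summable, so \eqref{eq:lifted} is finite.

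Suppose that $x$ is a selection of bounded variation. Then so is $y=\iota^{-1}\circ x$, for the corresponding planar supports. For almost every offset in $(0,\eta)^2$, the values of $y$ at that offset in all pixels of $Q_k$ form a selection of $\mu^J$, translated and scaled by $\eta$. We integrate \eqref{eq:final} over the offset and use the standard estimate for difference quotients of $BV$ maps:
\[
\eta^3\,\frac{Jn^2}4\le\sum_{i=1}^2\int_{Q_k\cap(Q_k-\eta e_i)}\|y(\xi+\eta e_i)-y(\xi)\|\,d\xi
\le\eta\sum_{i=1}^2\|D_iy\|(Q_k).
\]
Since $\eta^2n^2J=1$, the variation of $y$ on every $Q_k$ is at least $\frac14$. There are infinitely many of these disjoint squares, which is a contradiction.
\end{proof}

\end{document}
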